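# Learning exact stability guarantees for noise-free constrained switching linear systems with a hidden automaton of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of an unknown switching linear system whose modes are generated by a uniform random walk on a hidden automaton. The data are noise-free trajectories from random initial states, and the automaton is known to have at most $q$ nodes, of out-degree at most $D$. We give a probabilistic upper bound on the constrained joint spectral radius which, unlike earlier bounds, is exact for a finite number of samples. For invertible matrices, trajectories of length $2q-1$ suffice. In that case, for fixed $D\ge2$, dimension $n\ge2$ and confidence level above $3/4$, the optimal number of observed transitions is $D^{4q}$ up to factors polynomial in $q$. For deterministic $D$-regular automata it is $2^{2qh}$ up to such factors, where $h$ is the entropy. The lower bounds hold even for deciding stability.

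## 1. Introduction

This paper determines how much data is needed to certify the stability of a *constrained switching linear system* when neither its matrices nor its switching rules are known.

**Switching systems.** Given a finite set $\mathbf\Sigma=\{A_1,\dots,A_m\}\subset\mathbb R^{n\times n}$, we consider the dynamics
$$x_{t+1}=A_{\sigma(t)}x_t,\qquad t\in\mathbb N. \tag{1}$$
In a constrained switching linear system (CSLS), the sequence of modes must label a path in an automaton. Stability is then governed by the *constrained joint spectral radius* (CJSR), see Dai (2012) and Philippe et al. (2016).

**Data-driven approach.** Kenanian et al. (2019) and Berger et al. (2021) used scenario optimization to bound the growth rate of unknown systems under arbitrary switching. Banse et al. (2022a, Theorem 5) extended these bounds to CSLS by letting the admissible products of length $l$ switch freely. This lifting is conservative, and they proposed removing it as further work. Banse et al. (2022b) avoid it when the nodes of the automaton are observed. Banse et al. (2023) allow noise, and use the lifting again when the nodes are hidden. For arbitrary switching with noise, Vuille et al. (2026) obtain guarantees through identification. All these bounds rely on quadratic Lyapunov functions and carry a correction term at every finite sample size. Kundu (2019) and Kundu and Prabhakar (2020) learn the automaton itself, but from queries rather than random observations.

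**Contributions.** We keep the sampling model of Banse et al. (2022a), with hidden nodes, and assume known bounds $q$ and $D$ on the number of nodes and the out-degrees. We obtain the following results.

- Our bound *equals* the CJSR with the prescribed confidence once the number and length of the trajectories pass finite thresholds (Theorem 3). No assumption on the matrices is needed. The thresholds are explicit for invertible matrices.
- On each system, and past a small initial sample size, no valid bound is tighter than ours, up to a polynomial factor in the number of samples (Corollary 4).
- For invertible matrices and $n\ge2$, the exponents in our thresholds are optimal (Theorem 8 and Corollary 9).

The main new ingredients are a separation estimate for automata (Proposition 2) and a construction that nearly attains it. Our results concern the amount of data. The procedure enumerates automata, and we do not claim that it is computationally efficient.

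**Outline.** Section 2 introduces the model and recalls the bound to be improved. Section 3 gives the new bound, compares it with earlier ones and states the lower bounds. These are proved in Appendix A.

## 2. Problem setting

### 2.1 Preliminaries

**Constrained joint spectral radius.** An *automaton* $\mathbf G(V,E)$ is a strongly connected directed graph, with positive out-degrees, whose edges are labelled by modes. Parallel edges are allowed. Distinct labels stand for distinct matrices, and every matrix of $\mathbf\Sigma$ appears on some edge. The automaton is *deterministic* if the edges leaving any node have distinct labels. It is *$D$-regular* if all out-degrees equal $D$.

For a word $w=\sigma_0\cdots\sigma_{t-1}$, put $A_w=A_{\sigma_{t-1}}\cdots A_{\sigma_0}$. Let $\mathbf\Pi_t$ be the set of the $A_w$ for which $w$ labels a path of length $t$. The CJSR of $S=S(\mathbf G,\mathbf\Sigma)$ is
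$$\rho(S)=\lim_{t\to\infty}\max_{\mathbf A\in\mathbf\Pi_t}\|\mathbf A\|^{1/t}=\inf_{t\ge1}\max_{\mathbf A\in\mathbf\Pi_t}\|\mathbf A\|^{1/t}. \tag{2}$$
The system is asymptotically stable if and only if $\rho(S)<1$ (Dai, 2012, Corollary 2.8). Cutting paths into pieces of length $l$ shows that $\rho(S)\le\rho(\mathbf\Pi_l)^{1/l}$, where $\rho(\mathbf\Pi_l)$ is the unconstrained joint spectral radius (Banse et al., 2022a, Proposition 4).

The *entropy* $h(\mathbf G)$ is the exponential growth rate, in base 2, of the number of words labelling paths. For a deterministic $D$-regular automaton, $h(\mathbf G)=\log_2D$.

**Hellinger distance.** For probability laws $P,P'$, let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and let $\mathrm{TV}$ be their total variation distance. We use the following standard facts (see Tsybakov, 2009, Section 2.4). The quantity $1-H^2$ is multiplicative over independent samples. Applying the same random map to both laws does not increase $H^2$. Finally,
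$$\tfrac12\mathrm{TV}^2\le H^2\le \mathrm{TV},\qquad 1-\mathrm{TV}\ge\tfrac12(1-H^2)^2. \tag{3}$$

### 2.2 Problem formulation

**Data-driven setting.** We observe $N$ independent trajectories $\xi_i=(x_{i,0},\dots,x_{i,l})$ of (1). Each initial state is uniform on the unit sphere. Independently, the modes are read along a walk that starts at a uniform node and follows a uniform outgoing edge at each step. Nodes and modes are not observed.

We write $p_{\mathbf G}(w)$ for the probability that the labels of the walk begin with $w$. We write $H_l^2(S,S')$ for $H^2$ between the laws of one trajectory of $S$ and of $S'$.

For $D\ge2$, let $\mathcal S(n,q,D)$ be the class of CSLS in dimension $n$ with at most $q$ nodes and out-degrees at most $D$. Prior knowledge is described by any subclass $\mathcal C\subseteq\mathcal S(n,q,D)$ containing the true system. Given $\beta\in(0,1)$, a *certificate* for $\mathcal C$ is a function $R$ of the data such that $\mathbb P_S(\rho(S)\le R)\ge\beta$ for all $S\in\mathcal C$.

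**The lifted bound.** Let $p_{l,\min}$ be the smallest probability of a matrix of $\mathbf\Pi_l$. Suppose that $N\ge n(n+1)/2$ and that no $\mathbf A\in\mathbf\Pi_l$ satisfies $\mathbf A^TP\mathbf A=\gamma^2P$ with $P\succ0$. Theorem 5 of Banse et al. (2022a) then gives the certificate
$$\gamma^*\Big(1-\Phi^{-1}\big(\varepsilon\,\kappa(P^*)/p_{l,\min};\ \tfrac{n-1}2,\tfrac12\big)\Big)^{-1/(2l)}. \tag{4}$$
Here $(\gamma^*,P^*)$ solves a quadratic Lyapunov program on the pairs $(x_{i,0},x_{i,l})$, and $\Phi$ is the regularized incomplete beta function. The factor $\kappa(P^*)\ge1$ measures conditioning, and the scenario violation level $\varepsilon$ is at least of order $1/N$.

The value (4) is obtained as an upper bound on $\rho(\mathbf\Pi_l)^{1/l}$, and it is defined only if $\varepsilon\le p_{l,\min}$. Our aim is a certificate that reaches $\rho(S)$ itself. For this we also use the intermediate states of the trajectories.

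## 3. Main results

We begin with two propositions. The first recovers the matrices. Identifiability of this kind is well known (see Vidal et al., 2003, and Bako, 2011), and we prove the form that we need.

Let $\hat{\mathbf\Sigma}$ be the set of matrices $A$ such that $x_{i,1}=Ax_{i,0}$ for at least $n+1$ indices $i$, and put
$$N_0=2qD\Big(n+\ln\frac{3qD}{1-\beta}\Big).$$

**Proposition 1.** *If $S\in\mathcal S(n,q,D)$ and $N\ge N_0$, then $\mathbb P_S(\hat{\mathbf\Sigma}\ne\mathbf\Sigma)\le(1-\beta)/3$.*

*Proof.* By homogeneity, we may take the initial states to be standard Gaussian. Fix $n+1$ trajectories, with initial states $y_1,\dots,y_{n+1}$, and condition on their first matrices $B_1,\dots,B_{n+1}$. Almost surely $y_1,\dots,y_n$ is a basis. Given this basis, the coefficients in $y_{n+1}=\sum_{i\le n}\lambda_iy_i$ have a joint density.

If some $A$ satisfies $Ay_i=B_iy_i$ for all $i\le n+1$, then
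$$\sum_{i\le n}\lambda_i(B_i-B_{n+1})y_i=0.$$
If the $B_i$ are not all equal, this is almost surely a nontrivial linear equation in $\lambda$, so it holds with probability zero. If they are all equal, then $A=B_1$. Hence $\hat{\mathbf\Sigma}$ is almost surely the set of matrices applied first in at least $n+1$ trajectories.

Each matrix is applied first with probability at least $1/(qD)$. The number $X$ of such trajectories therefore satisfies
$$\mathbb P(X\le n)\le2^n\,\mathbb E\,2^{-X}\le2^ne^{-N/(2qD)}\le\frac{1-\beta}{3qD}.$$
There are at most $qD$ matrices, so a union bound concludes the proof. ∎

The second proposition separates automata. Its bound on the length is classical (Paz, 1971), and related estimates underlie the tests of Kiefer and Sistla (2016). Clearing denominators at each step would give a gap of only about $\mathrm{lcm}(1,\dots,D)^{-2q}$. We show that each node contributes its degree just once.

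**Proposition 2.** *Let $\mathbf G,\mathbf G'$ be automata on the same labels with $p_{\mathbf G}\ne p_{\mathbf G'}$. Let $w$ be a shortest word on which these functions differ. Then $|w|\le|V|+|V'|-1$ and*
$$|p_{\mathbf G}(w)-p_{\mathbf G'}(w)|\ \ge\ \Big(|V|\,|V'|\prod_{v\in V}\deg v\prod_{v\in V'}\deg v\Big)^{-1},$$
*where $\deg$ denotes the out-degree.*

*Proof.* Work on the disjoint union of the two automata, which has $d=|V|+|V'|$ nodes. Let $Q$ be the diagonal matrix of out-degrees and $E_\sigma$ the integer matrix counting the edges labelled $\sigma$. Put $M_\sigma=Q^{-1}E_\sigma$ and $M_{\sigma_0\cdots\sigma_{j-1}}=M_{\sigma_0}\cdots M_{\sigma_{j-1}}$. Let $\alpha\in\mathbb Z^d$ equal $|V'|$ on $V$ and $-|V|$ on $V'$. For every word $u$,
$$\alpha^TM_u\mathbf 1=|V||V'|\big(p_{\mathbf G}(u)-p_{\mathbf G'}(u)\big).$$

Let $t=|w|\ge1$, $U_j=\operatorname{span}\{M_u\mathbf 1:|u|\le j\}$ and $U_{-1}=\{0\}$. Since $U_{j+1}=U_0+\sum_\sigma M_\sigma U_j$, this chain is constant as soon as two consecutive terms agree. The vector $\alpha$ is orthogonal to $U_{t-1}$ but not to $U_t$. So the chain increases strictly up to $U_t$, and $t+1\le d$.

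The group $\Gamma=Q^{-1}\mathbb Z^d/\mathbb Z^d$ has order $\det Q$. Let $\Gamma_j$ be the image in $\Gamma$ of $U_j\cap Q^{-1}\mathbb Z^d$. These subgroups increase with $j$. We claim that
$$|\Gamma_j|\,M_u\mathbf 1\in\mathbb Z^d+U_{j-1}\qquad\text{whenever }|u|=j. \tag{5}$$

This is clear for $j=0$. Suppose that $|\Gamma_j|M_u\mathbf 1=z+y$, with $z\in\mathbb Z^d$ and $y\in U_{j-1}$. Then $z\in U_j$, so $M_\sigma z\in U_{j+1}\cap Q^{-1}\mathbb Z^d$. With $e=|\Gamma_{j+1}|/|\Gamma_j|$, the class of $eM_\sigma z$ lies in $\Gamma_j$. This means that $eM_\sigma z\in\mathbb Z^d+U_j$. Since also $M_\sigma y\in U_j$, claim (5) holds for $\sigma u$.

Apply $\alpha^T$ to (5) with $u=w$. It follows that $|\Gamma_t|\,\alpha^TM_w\mathbf 1$ is a nonzero integer, and $|\Gamma_t|\le\det Q$. ∎

We can now define the certificate. Let $\mathcal C(\mathbf\Sigma)$ be the set of systems of $\mathcal C$ whose set of matrices is $\mathbf\Sigma$, up to renaming the nodes. Such a system is described by a $q\times D$ table whose cells are empty or contain a target node and a matrix. Thus $|\mathcal C(\mathbf\Sigma)|\le K:=(q^2D+1)^{qD}$. Put
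$$\tau=\ln\frac{3K}{1-\beta}=qD\ln(q^2D+1)+\ln\frac3{1-\beta}.$$

For a system $S'$ with automaton $\mathbf G'$, let $f_{S'}(\xi)$ be the sum of $p_{\mathbf G'}(w)$ over the words $w$ of length $l$ that generate $\xi$ from its initial state. This is the conditional probability of $\xi$ given that state. With $L(S')=\prod_if_{S'}(\xi_i)$, define
$$\hat\rho=\max\Big\{\rho(S'):S'\in\mathcal C(\hat{\mathbf\Sigma}),\ L(S')\ge e^{-\tau}\max_{S''\in\mathcal C(\hat{\mathbf\Sigma})}L(S'')\Big\}, \tag{6}$$
and set $\hat\rho=+\infty$ if $\mathcal C(\hat{\mathbf\Sigma})$ is empty. The maximum is over finitely many explicit models. It can therefore be approximated to any accuracy by model-based methods (Philippe et al., 2016).

We compare $\hat\rho$ with the deterministic quantity
$$\rho_N(S)=\max\{\rho(S'):S'\in\mathcal C(\mathbf\Sigma),\ 2NH_l^2(S,S')<3\tau\}. \tag{7}$$
Analysing likelihood ratios through Hellinger neighbourhoods is a standard statistical technique (Le Cam, 1973; Donoho and Liu, 1991).

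**Theorem 3.** *Let $S\in\mathcal C\subseteq\mathcal S(n,q,D)$, $l\ge1$ and $N\ge N_0$. Then*
$$\mathbb P_S\big(\rho(S)\le\hat\rho\le\rho_N(S)\big)\ge\beta. \tag{8}$$
*Moreover, $\rho_N(S)=\rho(S)$, and hence $\mathbb P_S(\hat\rho=\rho(S))\ge\beta$, in each of the following cases.*

*(a) The matrices of $S$ are invertible, $l\ge2q-1$ and $N\ge3\tau q^4D^{4q}$.*

*(b) The matrices of $S$ are invertible, all automata in $\mathcal C$ are deterministic and $D$-regular, $l\ge2q-1$ and $N\ge6\tau q^4D^{2q}$.*

*(c) The matrices are arbitrary, $l\ge l_0$ and $N\ge3\tau q^4(D!)^{2l_0}$, where $l_0$ is a finite integer depending only on $n$, $q$ and $D$.*

*Proof.* For $S'\in\mathcal C(\mathbf\Sigma)$, the ratio $Y=L(S')/L(S)$ satisfies
$$\mathbb E_SY\le1,\qquad \mathbb E_S\sqrt Y=(1-H_l^2(S,S'))^N.$$
Markov's inequality gives $\mathbb P_S(Y>e^\tau)\le e^{-\tau}$. If $2NH_l^2(S,S')\ge3\tau$, it also gives
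$$\mathbb P_S(Y\ge e^{-\tau})\le e^{\tau/2}e^{-3\tau/2}=e^{-\tau}.$$

Take a union bound over $S'$ for both events, using $Ke^{-\tau}=(1-\beta)/3$, and add the failure probability in Proposition 1. With probability at least $\beta$, we have $\hat{\mathbf\Sigma}=\mathbf\Sigma$, the system $S$ is retained in (6), and every retained system belongs to the set in (7). This proves (8).

Now let $S'\in\mathcal C(\mathbf\Sigma)$ satisfy $\rho(S')\ne\rho(S)$. In each case, it remains to show that $2NH_l^2(S,S')\ge3\tau$.

(a) For distinct $A,A'\in\mathbf\Sigma$ and any word $u$, invertibility gives $(A-A')A_u\ne0$. Hence $(A-A')A_ux_0\ne0$ almost surely. So the trajectory determines its word, by the same rule for $S$ and $S'$.

The CJSRs differ, so $p_{\mathbf G}\ne p_{\mathbf G'}$. Proposition 2 gives a word $w$ of length $t\le2q-1\le l$ whose probabilities differ by at least $q^{-2}D^{-2q}$. By (3), $H_l^2\ge\frac12q^{-4}D^{-4q}$.

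(b) Take the same word. At most one path from each node carries it. Hence $p=p_{\mathbf G}(w)$ is at most $D^{-t}$ and is a multiple of $D^{-t}/|V|$, and likewise for $p'=p_{\mathbf G'}(w)$. Thus $|p-p'|\ge q^{-2}D^{-t}$, and
$$H_l^2\ge\frac{(p-p')^2}{2(\sqrt p+\sqrt{p'})^2}\ge\frac{D^{-t}}{8q^4}\ge\frac{D^{-2q}}{4q^4}.$$

(c) We use Hilbert's basis theorem, as Albert and Lawrence (1985) did for word equations. Fix $m\le qD$ and two automata on the labels $1,\dots,m$ that obey the size bounds. For $t\ge1$ and a polynomial $\varphi$ on $\mathbb R^{n\times n}$, the expression
$$\sum_{|w|=t}\big(p_{\mathbf G}(w)-p_{\mathbf G'}(w)\big)\varphi(A_w) \tag{9}$$
is a polynomial in the entries of $A_1,\dots,A_m$. Finitely many of these polynomials generate the ideal generated by all of them. There are finitely many choices of $m,\mathbf G,\mathbf G'$, so one integer $l_0$ bounds the values of $t$ in all these generators.

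Since $\rho(S)\ne\rho(S')$, the sets $\mathbf\Pi_t$ of the two systems differ for some $t$. Polynomials separate finitely supported laws, so some polynomial (9) is nonzero at $\mathbf\Sigma$. Then one with $t\le l_0$ is nonzero there.

For this $t$, some matrix $\mathbf A$ has different probabilities of being the product of the first $t$ modes. These probabilities are multiples of $(D!)^{-t}/|V|$ and $(D!)^{-t}/|V'|$, respectively. They are also the probabilities of the observable event $\{x_t=\mathbf Ax_0\}$. By (3), $H_l^2\ge\frac12q^{-4}(D!)^{-2l_0}$. ∎

The dimension enters (a) and (b) only through $N_0$, which grows linearly in $n$. No threshold depends on an accuracy, a stability margin or a condition number.

We next compare $\hat\rho$ with other certificates, for any length $l$. The first corollary shows that, on every system, $\hat\rho$ does as well as any other certificate does with a factor of order $\tau$ fewer trajectories.

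**Corollary 4.** *In the setting of Theorem 3, let $0<\zeta<\beta$. Let $R$ be any certificate for $\mathcal C$ that uses $N'\le\zeta^2N/(3\tau)$ trajectories of length $l$. Then*
$$\mathbb P_S(R\ge\rho_N(S))\ge\beta-\zeta,\qquad\text{whereas}\qquad\mathbb P_S(\hat\rho\le\rho_N(S))\ge\beta.$$

*Proof.* Let $S'$ attain the maximum in (7). Then $\mathbb P_{S'}(R\ge\rho_N(S))\ge\beta$. By (3), the laws of $N'$ trajectories under $S$ and $S'$ are within total variation distance $\sqrt{2N'H_l^2(S,S')}\le\zeta$. The second inequality is part of (8). ∎

The second corollary uses the information on $p_{l,\min}$ that (4) requires. It shows that $\hat\rho$ falls to or below the quantity that (4) approximates from above.

**Corollary 5.** *Suppose that every system in $\mathcal C$ has $p_{l,\min}\ge p$, and that $N\ge\max\{N_0,3\tau/p\}$. Then*
$$\mathbb P_S\big(\rho(S)\le\hat\rho\le\rho(\mathbf\Pi_l)^{1/l}\big)\ge\beta.$$

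*Proof.* Suppose that $S'\in\mathcal C(\mathbf\Sigma)$ has an admissible product $\mathbf A$ of length $l$ outside $\mathbf\Pi_l$. The event $\{x_l=\mathbf Ax_0\}$ has probability at least $p$ under $S'$, and zero under $S$. So $H_l^2\ge1-\sqrt{1-p}\ge p/2$, and $S'$ is excluded from (7). Every other $S'$ satisfies $\rho(S')\le\rho(\mathbf\Pi_l)^{1/l}$. ∎

**Example 6.** Take two nodes $u,v$ and a number $\theta>0$. Put $A_1=\theta\operatorname{diag}(1,\frac18)$ on a loop at $u$, $A_2=\theta\operatorname{diag}(2,\frac14)$ on $u\to v$, and $A_3=\theta\operatorname{diag}(\frac12,\frac14)$ on $v\to u$. Then $\rho(S)=\theta$, while $\rho(\mathbf\Pi_l)^{1/l}=2^{1/l}\theta$.

The product $A_1^l$ has probability $2^{-l-1}$, so (4) is defined only when $2^l=O(N)$. Whatever the choice of $l$, its relative error is thus at least of order $1/\log N$, with probability at least $\beta$. Certifying stability at $\theta=1-\epsilon$ in this way takes $2^{\Omega(1/\epsilon)}$ trajectories. By Theorem 3(a) with $q=D=2$, $1.6\cdot10^5$ trajectories of length 3 give $\hat\rho=\theta$ with confidence 95%, for every $\theta$.

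**Remark 7.** With singular matrices, the required length can grow with $n$, so invertibility cannot be dropped from (a). Take three nodes $u,v_1,v_2$. Put $e_1e_1^T$ on $u\to v_1$ and $0$ on $u\to v_2$. Put the shift $U$, with $Ue_i=e_{i+1}$ and $Ue_n=0$, on loops at $v_1$ and $v_2$. The two edges returning to $u$ carry $2e_1e_n^T$ and $0$.

If $2e_1e_n^T$ leaves $v_1$, then $\rho>1$. If it leaves $v_2$, then $\rho=0$. Yet the trajectory laws coincide for $l\le n$. Indeed, $v_1$ and $v_2$ play symmetric roles before the first visit to $u$. After that visit, the return label has no effect because $e_n^TU^je_1=0$ for $j<n-1$.

We now show that the exponents in Theorem 3(a) and (b) cannot be lowered. Say that a rule *decides* a pair of systems if, under each of them, it names the true one with probability at least $\beta$.

**Theorem 8.** *Let $n,D\ge2$, $\beta\in(\frac34,1)$ and $\Lambda>1$. Put $g=\lceil\log_2(8q)\rceil$ and assume $q\ge D+2g+9$. For each statement below, there are $S_0,S_1\in\mathcal S(n,q,D)$ with no parallel edges, with the same invertible matrices, and with $\rho(S_0)<1$ and $\rho(S_1)>\Lambda$, for which the statement holds.*

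*(a) Any rule that decides the pair from $N$ trajectories of length $l$ needs*
$$Nl\ge2^{-12}q^{-2}D^{4(q-D-g-8)}\ln\frac1{4(1-\beta)}.$$

*(b) Both automata are deterministic and $D$-regular. The laws of their words, and of their trajectories, coincide for $l\le2q-2D-4$. For any $l$, a rule that decides the pair needs*
$$Nl\ge\tfrac14D^{2(q-D-3)}\ln\frac1{4(1-\beta)}.$$

The proof is in Appendix A. Part (b) also shows that a size bound is needed for exactness. For any $l$, it gives two systems with the same entropy, the same $p_{l,\min}$ and the same data distribution, of which only one is stable.

Theorems 3 and 8 together give the sample complexity.

**Corollary 9.** *Fix $n,D\ge2$ and $\beta\in(\frac34,1)$, and let $q$ be large. Consider the systems of $\mathcal S(n,q,D)$ with invertible matrices, and any of three tasks to be solved with probability at least $\beta$: finding $\rho(S)$, approximating it within a fixed factor, or deciding stability.*

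*The least number $Nl$ of observed transitions that solves the task on this class is $D^{4q}$, up to factors polynomial in $q$. For deterministic $D$-regular automata it is $D^{2q}=2^{2qh(\mathbf G)}$, up to such factors. In both classes, the shortest usable trajectory length lies between $2q-2D-3$ and $2q-1$.*

## 4. Conclusion

For noise-free data and a hidden automaton of known bounded size, we replaced the lifted bound of Banse et al. (2022a) by a certificate that is exact after finitely many observations. For invertible matrices, we determined the required amount of data up to polynomial factors. Entropy gives the exact exponent for deterministic regular automata, and allowing general automata doubles that exponent.

Several questions remain open. Our proof gives no explicit value of $l_0$ for singular matrices, and evaluating (6) involves an enumeration. The argument also uses exact observations and the known form of the random walk, so it does not cover the noisy settings of Banse et al. (2023) and Vuille et al. (2026).

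## Appendix A. Proof of Theorem 8

We construct automata $\mathbf G_s$, $s\in\{0,1\}$, containing cycles of lengths $k+2$ and $k+3$. As in the extremal examples for the theorem of Fine and Wilf (1965), these cycles look alike for about $2k$ steps. For part (a), we add nodes that hide this first discrepancy.

**The common part.** The labels are $a$, $c$ and the *resets* $b_0,\dots,b_{D-1}$. Every edge labelled $b_i$ ends at a fixed node $r_i$. The automaton $\mathbf G_s$ contains:

- a *ring* of nodes $0,1,\dots,k+1+s$, joined in a cycle by $a$-edges;
- an *idle cycle* of $2-s$ nodes, joined by $a$-edges;
- the nodes $r_1,\dots,r_{D-1}$.

Each ring or idle node also has edges labelled $b_1,\dots,b_{D-1}$, with one exception. At ring node $k$, the $b_1$-edge is replaced by a $c$-edge to node $0$. All ring and idle nodes have out-degree $D$.

From node $0$, the word $a^j$ leads to node $k$ exactly when $j\in J_s=k+(k+2+s)\mathbb N$. The sets $J_0$ and $J_1$ agree below $2k+2$.

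Call a word a *block* if its last letter is its only reset. We write laws on blocks as formal sums. Let $F_s$ be the law of the first block from node $0$. It has the following properties.

**(F1)** We have $F_s(w)\in\{0,D^{-|w|}\}$, and $F_0(w)\ne F_1(w)$ only if $w$ contains $a^{2k+2}$. In a block of positive probability, each $c$ is immediately preceded by $a^k$.

**(F2)** A reset-free path from node $0$ can branch only at node $k$, in two ways, and at most once in every $k+1$ steps. Hence there are at most 4 such paths of length $2k+2$, and at most 8 of any given length up to $4k$.

From any idle node, the block law is $W=\sum_{j\ge0}\sum_{i\ge1}D^{-j-1}a^jb_i$. For each $j$, exactly one ring node is led to node $k$ by $a^j$. The block laws from the $k+4$ ring and idle nodes therefore add up to
$$T+\sum_{j\ge0}D^{-j-1}a^jcF_s,\qquad T=(k+4)W-\sum_{j\ge0}D^{-j-1}a^jb_1. \tag{10}$$
Here $T$ is nonnegative and does not depend on $s$.

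**Reduction to one block.** Let $X_0,X_1$ be laws on blocks. Say that a block law is *built on* $X_s$ if it has the form $T'+\sum_u\lambda_u\,uX_s$, where the measure $T'$ and the weights $\lambda_u$ are nonnegative and independent of $s$. Such a law is the image of $X_s$ under a random map that does not depend on $s$.

Suppose that $H^2(X_0,X_1)\le\eta\le\frac12$, and that the block laws from the uniform initial node and from each $r_i$ are built on $X_s$. Given the past, the law of each later block depends only on the preceding reset. Summing over one block at a time shows that $1-H^2\ge(1-\eta)^l$ for the first $l$ blocks.

These blocks and $x_0$ determine the trajectory. So $1-H_l^2(S_0,S_1)\ge(1-\eta)^l$ for any common choice of matrices. The two error probabilities of a rule add up to at least $1-\mathrm{TV}$. By (3), a rule that decides the pair must satisfy
$$2(1-\beta)\ge\tfrac12(1-\eta)^{2Nl}\ge\tfrac12e^{-4\eta Nl},$$
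that is,
$$Nl\ge\frac1{4\eta}\ln\frac1{4(1-\beta)}. \tag{11}$$

**The automata for (b).** Take $k=q-D-3$ and let $r_0$ be an idle node. Give each $r_i$, $i\ge1$, an $a$-edge to node $0$ and edges labelled $b_0,b_2,\dots,b_{D-1}$. The resulting automata have $q$ nodes. They are strongly connected, deterministic and $D$-regular, and have no parallel edges.

By (10), the required block laws are built on $X_s=F_s$. By (3), (F1) and (F2),
$$H^2(F_0,F_1)\le F_0(|w|>2k+2)\le4D^{-2k-2}\le D^{-2k}.$$
Inequality (11) now gives the stated bound.

Since $J_0$ and $J_1$ agree below $2k+2$, a block drawn from $F_s$ and truncated to $2k+2$ letters has a law independent of $s$. The same holds for laws built on $F_s$, and then for the first $2k+2$ letters of the walk. Finally, $2k+2=2q-2D-4$.

**The automata for (a).** Take $k=q-D-g-8\ge g+1$. Add to the common part the nodes $r_0,z_0,\dots,z_g,y_1,y_2,y_3$, and fix an idle node $\iota$. Add the following edges.

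| Node | Outgoing edges (label, target) |
|---|---|
| $r_i$, $i\ge1$ | $(a,0)$, $(a,z_0)$ |
| $r_0$ | $(a,r_0)$, $(c,z_0)$ |
| $z_i$, $i<g$ | $(a,z_{i+1})$, $(a,z_0)$ |
| $z_g$ | $(a,y_1)$, $(a,y_2)$ |
| $y_1$ | $(b_0,r_0)$, $(b_1,r_1)$ |
| $y_2$ | $(c,\iota)$, $(c,y_3)$ |
| $y_3$ | $(a,y_3)$, $(c,\iota)$ |

There are $q$ nodes and no parallel edges. Every node reaches $r_1$ and is reached from it, so the automata are strongly connected.

The block laws from the added nodes do not depend on $s$. Let $Z$ be the one from $z_0$, and put $X_s=(F_s+Z)/2$. From $r_i$, $i\ge1$, the block law is $aX_s$. From $r_0$, it is $\sum_j2^{-j-1}a^jcZ$. Add the latter to (10) and use $2^{-j-1}\ge D^{-j-1}$. This shows that the law of the initial block is also built on $X_s$.

It remains to bound
$$H^2(X_0,X_1)=\frac14\sum_w\Big(\sqrt{F_0(w)+Z(w)}-\sqrt{F_1(w)+Z(w)}\Big)^2. \tag{12}$$
Each summand is at most $|F_0(w)-F_1(w)|$, and also at most $(F_0(w)-F_1(w))^2/(4Z(w))$. By the first bound and (F2), the blocks longer than $4k$ contribute at most $16D^{-4k}$ to the sum.

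Now let $|w|\le4k$ and $F_0(w)\ne F_1(w)$. By (F2), there are at most $2\cdot4k\cdot8D=64kD$ such blocks. By (F1), $w$ contains $a^{2k+2}$, and so contains at most two letters $c$. It therefore has one of the forms
$$a^jb_1,\qquad a^jca^{j'}b_i,\qquad a^jca^{j'}ca^{j''}b_i,$$
with $i\ge1$ and $j\ge k$. Either $j\ge2k+2$ or $|w|\ge j+2k+2$. In both cases $|w|+j\ge4k+1$.

Let $\nu$ be the hitting time of $z_g$ from $z_0$. It is the waiting time for $g$ consecutive heads of a fair coin. We have $\mathbb P(\nu=g)=2^{-g}$ and $\mathbb P(\nu\le4k)\le4k2^{-g}\le\frac12$. For $g<t\le4k$, it follows that
$$\mathbb P(\nu=t)=2^{-g-1}\,\mathbb P(\nu>t-g-1)\ge2^{-g-2}.$$

To emit $w$ from $z_0$, the walk can hit $z_g$ at time $j-1\ge g$, move to the appropriate node $y_1$ or $y_2$, and then emit each remaining letter with probability at least $1/D$. Hence $Z(w)\ge2^{-g-3}D^{-(|w|-j)}$. The corresponding summand in (12) is at most
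$$2^{g+1}D^{-|w|-j}\le2^{g+1}D^{-4k-1}.$$

Since $2^g<16q$, we obtain
$$H^2(X_0,X_1)\le\tfrac14\big(16+2^{g+7}k\big)D^{-4k}\le2^{10}q^2D^{-4k}=:\eta.$$
As $D^{4k}\ge2^{4g}\ge2^{12}q^4$, we have $\eta\le\frac12$. Inequality (11) gives the stated bound.

**The matrices.** The same choice works for both parts. Start in dimension 2. Let $A_a$ be the rotation by $\phi=\pi/(k+2)$, and let $A_{b_i}=0$ for all $i$. Let $A_c=\mu e_1v^T$, where $\mu\ge1$ and $v$ is a unit vector orthogonal to $A_a^ke_1$. Then
$$A_cA_a^jA_c=\pm\mu\sin\big((j-k)\phi\big)A_c,$$
which vanishes for $j\in J_0$.

In $\mathbf G_0$, a path with nonzero product contains no reset, so it cannot leave the ring. It uses the $c$-edge of the ring at most once, and at most three other $c$-edges. Its product therefore has norm at most $\mu^4$, and $\rho(S_0)\le1$.

In $\mathbf G_1$, the word $a^{2k+3}c$ labels a closed path at node $0$. Its product has spectral radius $\mu\sin\phi$. Choose $\mu$ so that $(\mu\sin\phi)^{1/(2k+4)}>2\Lambda$.

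Finally, halve all the matrices, pad them with zeros to size $n$, and perturb them so that they are invertible and pairwise distinct. By (2), the CJSR is upper semicontinuous in the matrices. The spectral radius of the product along the closed path is continuous. For a small enough perturbation, we therefore have $\rho(S_0)<1$ and $\rho(S_1)>\Lambda$. ∎
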